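# A Short Proof of the Existence of Linear Weak Learners

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mannor and Meir showed that when the two classes of a sample are a positive distance apart, some linear classifier beats random guessing by an explicit amount, whatever the weights on the sample. Their proof rests on several results from Alexander's theory of geometric discrepancy. We give a short, self-contained proof, which writes the Euclidean distance as an integral of Gaussians and splits the integral at one point. It yields every term of the bound, including those that depend on a partition of the data, and improves the factor $(\log m)^{-3/2}$ in the first term to $(\log m)^{-1/2}$, where $m$ is the sample size. The statement we prove makes explicit a normalization and a symmetry hypothesis that are used in the original proof, and without which the printed statement fails.

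**Key words:** Boosting, Weak learner, Geometric discrepancy, Gaussian kernel

## 1 Introduction

Boosting builds an accurate classifier out of classifiers that are only slightly better than chance [Sch90]. Its guarantees depend on the advantage over chance that is available under each reweighting of the data [SFBL98]. Mannor and Meir [MM00, Theorem 4.1] bounded this advantage from below for linear classifiers, in terms of the gap between the classes and the clustering within each class. Their work was continued in [MM01, MM02], and further links between boosting and discrepancy appear in [AGHM23].

The proof in [MM00] follows Alexander [Ale90, Ale91, Ale94]. It lifts the sample to one more dimension and convolves it with a finite-difference measure. It then calls on a comparison inequality for convolutions, a series expansion and a monotonicity theorem for the resulting kernel, and a previously established energy bound for separated points. Chazelle, Matoušek and Sharir [CMS95] simplified Alexander's method for two-colorings of suitably placed points, but retained the finite differences.

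In this work we use none of these results. A random hyperplane relates the advantage to a quadratic form in the distances, which is an integral of nonnegative Gaussian forms. Narrow Gaussians hardly reach across the gap, so their negative terms are negligible. Wide Gaussians can be discarded.

The ingredients are classical. The Gaussian representation of distance is due to Schoenberg [Sch38]. Ball [Bal92] and Narcowich and Ward [NW92] used such integral representations to bound the eigenvalues of distance matrices when *all* pairs of points are separated. Here points of the same class may be arbitrarily close. Averaging over hyperplanes is Alexander's idea (see also [GJPS23]), and our reduction to balanced weights is a variant of [MM00, Lemma 4.1]. The closest argument in spirit that we know is Bilyk and Brauchart's proof of Beck's bound for spherical caps [BB25]. They expand the distance on the sphere in positive definite powers of the inner product, drop the low powers, and keep the diagonal of the others. Our contribution is to show that a truncation of this kind gives the whole theorem of Mannor and Meir.

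Section 2 fixes the notation, and Section 3 records two formulas for Gaussians. Section 4 states the theorem, compares it with the original, and applies it to boosting. Section 5 concludes. The proof is in Appendices A and B. All comments on the original statement refer to the technical report [MM00].

## 2 Linear Classifiers and Weak Learners

Fix a sample $(\mathbf x_1,y_1),\dots,(\mathbf x_m,y_m)$ in $\mathbb R^d\times\{\pm1\}$, with $m_+\ge1$ positive and $m_-\ge1$ negative labels. Put

$$r_{ij}=\|\mathbf x_i-\mathbf x_j\|,\qquad \eta=\min_{y_i\ne y_j}r_{ij},\qquad L=\max_{i,j}r_{ij},$$

and assume that the *gap* $\eta$ is positive. All norms are Euclidean, and sums over pairs run over ordered pairs.

A linear classifier is a function $\xi(\mathbf x)=\operatorname{sgn}(\mathbf u\cdot\mathbf x-t)$ whose hyperplane misses the sample. This family is closed under negation, and it realizes both constant labelings of the sample.

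Given a probability vector $P$, set $\nu_i=y_iP_i$. The weighted error of $\xi$ is

$$\epsilon(P,\xi)=\sum_{i:\ \xi(\mathbf x_i)\ne y_i}P_i=\frac12-\frac12\sum_i\nu_i\xi(\mathbf x_i).$$

**Definition 1** *The* advantage *and the* energy *of a vector $\nu\in\mathbb R^m$ are*

$$\gamma(\nu)=\frac12\max_\xi\sum_i\nu_i\xi(\mathbf x_i),\qquad I(\nu)=\sum_{i,j}r_{ij}\nu_i\nu_j .$$

Thus the best linear classifier has error $1/2-\gamma(\nu)$. We call $P$ *symmetric* if each class has weight $1/2$, that is, if $\sum_i\nu_i=0$.

## 3 Background on Gaussian Kernels

Let $\mathbf g$ have independent normal coordinates of mean $0$ and variance $2$. Its characteristic function is

$$\mathbf E\,e^{\mathrm i\,\mathbf g\cdot\mathbf x}=e^{-\|\mathbf x\|^2}.\tag{1}$$

The second formula is Schoenberg's representation, in the form we need.

**Lemma 3.1** *If the real numbers $p_1,\dots,p_N$ sum to zero and $\rho_1,\dots,\rho_N\ge0$, then*

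$$-\sqrt\pi\sum_kp_k\rho_k=\int_0^\infty\sum_kp_k\,e^{-\rho_k^2/s^2}\,ds,$$

*and the integral converges absolutely.*

**Proof** For $\rho>0$, the substitution $t=\rho/s$ and an integration by parts give

$$\int_0^\infty\big(1-e^{-\rho^2/s^2}\big)\,ds=\rho\int_0^\infty\frac{1-e^{-t^2}}{t^2}\,dt=2\rho\int_0^\infty e^{-t^2}dt=\sqrt\pi\,\rho .$$

The two ends also agree for $\rho=0$. Take $\rho=\rho_k$, multiply by $-p_k$, and sum. □

## 4 The Existence of Weak Learners

The bound involves the following parameters from [MM00]:

$$\lambda=\log_2\big(125\sqrt{m_+m_-}\big),\qquad n=\lceil\lambda/2\rceil,\qquad h=\frac{\eta}{4n}.$$

Clusters enter through the function

$$f(r)=-\sum_{\ell=-n}^nc_\ell\sqrt{r^2+\ell^2h^2},\qquad c_\ell=(-1)^\ell\,4^{-n}\binom{2n}{n+\ell}.\tag{2}$$

This is $F_n(r,\eta)$ as defined in [MM00, (28) and (30)]; see Remark 2 below. We will split our integrals at

$$a=\frac{\eta}{2\sqrt n}.$$

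The next lemma, proved in Appendix A, contains all that we need about $f$.

**Lemma 4.1** *There is a function $W$ with $0\le W(s)\le\min\{1,\ 4^{-n}(a/s)^{2n}\}$ such that*

$$\sqrt\pi\,f(r)=\int_0^\infty e^{-r^2/s^2}\,W(s)\,ds\qquad(r\ge0).$$

*In particular, $f$ is nonnegative and nonincreasing.*

### 4.1 Main Theorem

**Theorem 4.1** *Partition each of the two classes into cells in any way. Let $d_A$ be the diameter of the cell $A$, and set*

$$B(\nu)=\frac{\eta}{4\sqrt n}\sum_i\nu_i^2+\sum_Af(d_A)\sum_{\substack{i,j\in A\\ i\ne j}}|\nu_i||\nu_j|,\tag{3}$$

$$C_d=\frac{\Gamma(d/2)}{2\pi\,\Gamma((d+1)/2)}.$$

*Let $P$ be a probability vector and $\nu_i=y_iP_i$.*

*(a) For every $P$, we have $\gamma(\nu)^2\ge-(C_d/L)\,I(\nu)$.*

*(b) For symmetric $P$, we have $-I(\nu)\ge B(\nu)$.*

*(c) For every $P$, some linear classifier $\xi$ satisfies*

$$\epsilon(P,\xi)\le\frac12-\sqrt{\frac{C_d}{4L}\,B(\nu)}.$$

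**Remark 1** Since $2\Gamma((d+1)/2)=(d-1)\Gamma((d-1)/2)$ for $d\geq2$, our $C_d$ is the constant of [MM00]. Part (a) gives inequality (16) of that paper, with $C_d/L$ in place of $C_d/4L$. Part (b) gives its inequality (17), where the coefficient of $\sum_i\nu_i^2$ is $0.004\,\eta\lambda^{-3/2}$. As $n\le\lambda$, our coefficient is at least $62\lambda$ times larger. Part (c) is the combined bound, evaluated at the given weights even when they are not symmetric.

**Remark 2** The printed statement in [MM00] needs two corrections, both taken from its own proof. First, its inequality (17) is derived for symmetric $P$, and cannot hold for all $P$, since a point mass has $I(\nu)=0$. Second, its formula (15) for $F_n$ equals $4^nf$ rather than $f$, because the factors $2^{-n}$ in its (28) are dropped in its (29). Example 1 shows that the theorem is false with $4^nf$. This affects only small cells: Appendix C shows that $4^nf(d_A)$ may be used in (3) whenever $d_A\ge\eta$.

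**Example 1** Give uniform weights to $m/2\ge2$ points of each class, and take each class as one cell. Let the classes shrink to two points at distance $1$. Then $-I(\nu)\to1/2$, while the cell terms computed with $4^nf$ tend to

$$\Big(\frac12-\frac1m\Big)\frac1{2n}\sum_{\ell=1}^n(-1)^{\ell-1}\ell\binom{2n}{n+\ell}=\Big(\frac12-\frac1m\Big)\frac1{2n}\binom{2n-2}{n-1}.$$

(The sum telescopes after two uses of Pascal's rule.) For $m=4$ we have $n=4$, and the value is $5/8>1/2$, so (b) would fail. The value is unbounded as $m$ grows, so (c) would fail as well. □

### 4.2 Application to boosting

The improved logarithm carries over to the convergence rate of AdaBoost.

**Corollary 4.1** *Run AdaBoost for $T$ rounds, choosing in round $t$ a linear classifier of least error under the current weights $P_t$. The training error of the combined classifier is at most*

$$\exp\Big(-\frac{C_d\,\eta}{8L\sqrt n}\sum_{t=1}^T\|P_t\|^2\Big).$$

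**Proof** If the errors in the successive rounds are $1/2-\gamma_t$, the training error is at most $\prod_t(1-4\gamma_t^2)^{1/2}$ [SFBL98, Theorem 5 with $\theta=0$]. This is at most $\exp(-2\sum_t\gamma_t^2)$. Apply Theorem 4.1(c) with singleton cells. □

## 5 Conclusions

The theorem of Mannor and Meir follows from two properties of the Gaussian kernel: it is positive definite, and it decays quickly. The first lets us discard the widths above $a$, and the second lets us ignore oppositely labeled pairs at widths below $a$. The coefficient $\eta/\sqrt{\log m}$ is, up to a constant, the length of the interval of widths that we keep. The dimension enters only through the mean length of a random projection. Like the original, the result concerns existence, and we have not addressed the cost of finding the best classifier.

## Appendix

## A Proof of Lemma 4.1

By the binomial theorem, $\sum_\ell c_\ell e^{\mathrm i\ell\theta}=\sin^{2n}(\theta/2)$. In particular $\sum_\ell c_\ell=0$, so Lemma 3.1 applies to (2). It gives the stated integral with

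$$W(s)=\sum_\ell c_\ell\,e^{-\ell^2h^2/s^2}=\mathbf E\sin^{2n}\Big(\frac{hg}{2s}\Big),$$

where the second equality is (1) in dimension one. Hence $0\le W\le1$. Since $|\sin\theta|\le|\theta|$ and $\mathbf Eg^{2n}=2^n(2n-1)!!\le(4n)^n$, we also have $W(s)\le(nh^2/s^2)^n=4^{-n}(a/s)^{2n}$. □

## B Proof of Theorem 4.1

**From the energy to the advantage**

Choose $\mathbf u$ uniformly on the unit sphere. Then choose $t$ uniformly in the interval of length $L$ that starts at $\min_i\mathbf u\cdot\mathbf x_i$. This interval contains all the projections $\mathbf u\cdot\mathbf x_i$. Therefore $\xi(\mathbf x)=\operatorname{sgn}(\mathbf u\cdot\mathbf x-t)$ separates $\mathbf x_i$ from $\mathbf x_j$ with probability $\mathbf E|\mathbf u\cdot(\mathbf x_i-\mathbf x_j)|/L=\kappa r_{ij}/L$, where

$$\kappa=\mathbf E|u_1|=\frac{\mathbf E|g_1|}{\mathbf E\|\mathbf g\|}=\frac{\Gamma(d/2)}{\sqrt\pi\,\Gamma((d+1)/2)}=2\sqrt\pi\,C_d .$$

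Since $-\xi$ is also a linear classifier,

$$4\gamma(\nu)^2\ge\mathbf E\Big(\sum_i\nu_i\xi(\mathbf x_i)\Big)^2=\sum_{i,j}\nu_i\nu_j\Big(1-\frac{2\kappa r_{ij}}L\Big)\ge-\frac{4\sqrt\pi\,C_d}L\,I(\nu).$$

This proves (a) when $I(\nu)\le0$, and (a) is trivial otherwise.

**Lower bound on $-I(\nu)$**

Let $P$ be symmetric, and put

$$Q(s)=\sum_{i,j}\nu_i\nu_j\,e^{-r_{ij}^2/s^2},\qquad R(s)=\sum_{i\ne j,\ y_i=y_j}P_iP_j\,e^{-r_{ij}^2/s^2}.$$

By Lemmas 3.1 and 4.1,

$$-I(\nu)-\sum_{i\ne j,\ y_i=y_j}f(r_{ij})P_iP_j=\frac1{\sqrt\pi}\int_0^\infty(Q-WR)\,ds.\tag{4}$$

By (1), $Q(s)=\mathbf E\big|\sum_j\nu_je^{\mathrm i\,\mathbf g\cdot\mathbf x_j/s}\big|^2\ge0$. The products $P_iP_j$ sum to $1/2$ over equally labeled pairs and to $1/2$ over oppositely labeled pairs. In particular $0\le R\le1/2$.

For $s\le a$, every oppositely labeled pair has $e^{-r_{ij}^2/s^2}\le e^{-\eta^2/a^2}=e^{-4n}\le4^{-n}$. Only these pairs and the diagonal occur in $Q-R$, so

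$$Q-WR\ \ge\ Q-R\ \ge\ \|\nu\|^2-\tfrac12\,4^{-n}.$$

For $s>a$, we discard $Q$ and get

$$Q-WR\ \ge\ -\tfrac12W\ \ge\ -\tfrac12\,4^{-n}(a/s)^2 .$$

The integral in (4) is therefore at least $a(\|\nu\|^2-4^{-n})$. By the Cauchy–Schwarz inequality in each class and the choice of $n$,

$$\|\nu\|^2\ge\frac1{4m_+}+\frac1{4m_-}\ge\frac1{2\sqrt{m_+m_-}}\ge\frac{125}2\,4^{-n}.\tag{5}$$

Since $\frac{123}{125}\cdot\frac1{2\sqrt\pi}>0.27$, we obtain

$$-I(\nu)\ge0.27\,\frac{\eta}{\sqrt n}\,\|\nu\|^2+\sum_{i\ne j,\ y_i=y_j}f(r_{ij})P_iP_j.\tag{6}$$

Now $f(r_{ij})\ge f(d_A)$ for pairs within a cell $A$, and $f(r_{ij})\ge0$ for all other pairs. This proves (b).

**Concluding the proof**

Let $P$ be arbitrary, and put $\sigma=|\sum_i\nu_i|$. The constant classifiers show that $\sigma\le2\gamma(\nu)$. Add $\sigma$ to the weight of one point of the lighter class, and let $\nu'$ be the resulting signed weights. Then

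$$\sum_i\nu_i'=0,\qquad B(\nu')\ge B(\nu),\qquad\gamma(\nu')\le\gamma(\nu)+\sigma/2\le2\gamma(\nu).$$

Parts (a) and (b) apply to $\nu'/(1+\sigma)$. They therefore apply to $\nu'$, because $\gamma^2$, $I$ and $B$ are homogeneous of degree two. Hence

$$4\gamma(\nu)^2\ge\gamma(\nu')^2\ge\frac{C_d}L\,B(\nu')\ge\frac{C_d}L\,B(\nu),$$

which is (c). □

## C Proof of the last claim in Remark 2

This appendix is not needed for Theorem 4.1. For $r\ge\eta$, Lemma 4.1 gives

$$4^nf(r)\le\frac1{\sqrt\pi}\int_0^\infty e^{-\eta^2/s^2}(a/s)^{2n}ds=\frac{\eta\,\Gamma(n-\frac12)}{2\sqrt\pi\,(4n)^n}\le\frac{\eta\,4^{-n}}{2n},$$

since $\Gamma(n-\frac12)\le\sqrt\pi\,n^{n-1}$. For symmetric $P$, it follows from (5) that the cells with $d_A\ge\eta$ contribute at most $\eta\|\nu\|^2/(250n)$ in total, even with the coefficients $4^nf(d_A)$. The difference between $0.27$ in (6) and $1/4$ in (3) covers this amount. So (b) still holds, and (c) follows as before. □
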